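# Adaptive Submodular Bandits with Regret Linear in the Inverse Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn to maximize an adaptive submodular function when item states follow an unknown logistic model with $d$ features. Gabillon et al. (2014) bound the regret against the greedy policy by $O(K^2\kappa^2d^2\Delta^{-2}\log^3 n)$. Here $n$ is the number of episodes, $K$ is their length, $\Delta$ is the gap between greedy gains, and $\kappa$ is the inverse curvature of the link. We show that the squared gap is not needed. Our regret bound is $\tilde O(d/\Delta+K\kappa d)\log n$, plus a term that is independent of $n$ and also nearly linear in $1/\Delta$. The coefficient of $\log n$ is optimal up to a logarithmic factor when the gap is small and $\kappa$ is bounded. It can be attained in time polynomial in $n$ and the number of items.

## 1 Introduction

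Submodular functions describe diminishing returns in problems such as recommendation and sensing, and the greedy algorithm maximizes monotone ones almost optimally under a cardinality constraint (Nemhauser, Wolsey, and Fisher 1978). Golovin and Krause (2011) extended this guarantee to adaptive problems, where each chosen item reveals a random state that can guide later choices.

When the distribution of the states is unknown, it has to be learned over repeated episodes. Gabillon et al. (2013) did this with one parameter per item. Gabillon et al. (2014) introduced item features and proposed LinOASM, whose regret is independent of the number of items. Their bound grows with the *square* of the inverse gap, as do later bounds against greedy benchmarks (Lin, Li, and Chen 2015; Kong et al. 2021).

The square has a simple cause. Separating two items whose gains differ by $\Delta$ takes about $\Delta^{-2}$ samples. Meanwhile, a wrong choice can cost much more than $\Delta$, because it changes the rest of the episode. Learning the optimal policy instead does not remove the difficulty, since that policy may have near ties even when $\Delta$ is large.

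This paper has three contributions. First, we propose PlanOASM. It plans optimistically among the choices that the greedy policy might make, and it abandons them only for a policy that is certified to be at least as good.

Second, we bound its regret. In the gap-dependent term that grows with $n$, we replace $K^2\kappa^2d^2\Delta^{-2}\log^3n$ by $d\Delta^{-1}\log n$, up to a logarithmic factor that does not involve $n$.

Third, we prove two lower bounds. One matches this term. The other shows that a factor $\sqrt K$ is unavoidable at moderate horizons.

## 2 Adaptive Submodularity and Learning

Let $I=\{1,\dots,L\}$ be the items and $\phi\in\{-1,1\}^L$ their states. Item $i$ is *active* if $\phi[i]=1$. This happens with probability $p_i$, independently of the other items. The return of $A\subseteq I$ is

$$f(A,\phi)=h(\{i\in A:\phi[i]=1\}),\tag{1}$$

where $h$ is known, monotone and submodular, with $h(\emptyset)=0$. We scale $h$ so that $h(\{i\})\le1$.

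Gabillon et al. (2014) assume that an inactive item has zero expected gain and that the expected gain of an active item does not depend on the distribution. When these assumptions hold for all product distributions, they give (1), as can be seen by letting the distribution tend to a point mass.

An *observation* $y\in\{-1,0,1\}^L$ records the states of the items in $\mathrm{dom}(y)=\{i:y[i]\ne0\}$. We write $h(y)$ for the value of its active items. For $i\notin\mathrm{dom}(y)$, let $y^{i+}$ and $y^{i-}$ be the two extensions of $y$ to $i$. For a function $F$ of observations, put

$$\mathsf P^i_qF(y)=qF(y^{i+})+(1-q)F(y^{i-}).$$

The gain of item $i$ when active is $\bar g_i(y)=h(y^{i+})-h(y)$, and its expected gain is $g_i(y)=p_i\bar g_i(y)$. Choices at $y$ always range over $i\notin\mathrm{dom}(y)$.

A policy chooses $K\le L$ distinct items one at a time and sees the state of each. At $y$ it has $r(y)=K-|\mathrm{dom}(y)|$ steps left. The *greedy policy* is $\pi^g(y)=\arg\max_ig_i(y)$, with ties broken by any fixed rule.

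## 3 Optimistic Planning with a Pessimistic Fallback

### 3.1 Model

Item $i$ has a known feature vector $x_i\in\mathbb R^d$, and

$$p_i=\mu(x_i^\top\theta^*),\qquad \mu(z)=1/(1+e^{-z}).$$

The unknown parameter $\theta^*$ lies in a known compact convex set $\Theta$. We may assume that the features span $\mathbb R^d$. Let $\kappa=\max_{i,\theta\in\Theta}1/\dot\mu(x_i^\top\theta)\ge4$, which is $1/c_\mu$ in Gabillon et al. (2014). Both $p_i$ and $1-p_i$ are at least $1/\kappa$.

In episode $t$, the learner runs a policy $\pi^t$ on a fresh state $\phi_t$. Writing $\pi_K(\phi)$ for the set chosen by $\pi$, its regret is

$$R(n)=\mathbb E\sum_{t=1}^n\big[f(\pi^g_K(\phi_t),\phi_t)-f(\pi^t_K(\phi_t),\phi_t)\big].$$

Let $\mathcal Y$ be the set of observations at which $\pi^g$ may have to choose. The *relative gap* is the largest $\gamma\in[0,1]$ such that

$$g_i(y)\le(1-\gamma)\,g_{\pi^g(y)}(y)\qquad\text{for all }y\in\mathcal Y,\ i\ne\pi^g(y).\tag{2}$$

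The gap $\Delta$ in the bound for LinOASM is the minimum of $(g_{\pi^g(y)}(y)-g_i(y))/\bar g_i(y)$ over the same pairs with $\bar g_i(y)>0$. Since $\bar g_i\ge g_i$, we have $1/\gamma\le1+1/\Delta$.

### 3.2 Algorithm

PlanOASM (Algorithm 1) has an estimation part and a planning part.

**Estimation.** The Kiefer–Wolfowitz theorem (Lattimore and Szepesvári 2020, Theorem 21.1) gives a distribution $\nu$ on at most $d(d+1)/2\le d^2$ items such that $M=d\sum_i\nu_ix_ix_i^\top$ satisfies $\|x_i\|_{M^{-1}}\le1$ for every $i$. We use $\nu$ for occasional forced samples.

We keep nested data sets $D_0\subseteq D_1\subseteq\cdots$. Let $\mathcal L_j$ be the negative log-likelihood of $D_j$. At the start of episode $t$, set

$$\begin{aligned}\beta_j&=j+2+2\log t+d\log\big(\kappa(1+|D_j|)\big),\\ \mathcal C_t&=\{\theta\in\Theta:\ \mathcal L_j(\theta)\le\min_\Theta\mathcal L_j+\beta_j\text{ for all }j\ge0\}.\end{aligned}\tag{3}$$

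Take any $\hat\theta\in\mathcal C_t$ and let $H_j=\nabla^2\mathcal L_j(\hat\theta)$. The confidence interval $[l_i,u_i]$ and the *width* $\eta_i$ of item $i$ are given by

$$\begin{aligned}\omega_i&=4\min_j\sqrt{\beta_j}\,\|x_i\|_{H_j^{-1}},&\eta_i&=3\omega_i\sqrt{\dot\mu(x_i^\top\hat\theta)},\\ l_i&=\mu(x_i^\top\hat\theta-\omega_i),&u_i&=\mu(x_i^\top\hat\theta+\omega_i).\end{aligned}\tag{4}$$

**Planning.** The *pessimistic value* $W$ is the optimal value when the probabilities are $l$. So $W(y)=h(y)$ if $r(y)=0$. Otherwise, we define $W$ and the *cost* of choosing $i$ by

$$W(y)=\max_i\mathsf P^i_{l_i}W(y),\qquad c(y,i)=W(y)-\mathsf P^i_{l_i}W(y).\tag{5}$$

Item $i$ is *plausible* at $y$ if $u_i\bar g_i(y)\ge\max_{i'}l_{i'}\bar g_{i'}(y)$. Let

$$s(y)=\max\{1/\kappa,\ \max_il_i\bar g_i(y)\},\qquad \eta(y)=\max_{i\in\mathrm{dom}(y)}\eta_i,$$

with $\eta(y)=0$ for the empty observation. The *record bonus* is

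$$e(y,i)=\sqrt{r(y)s(y)}\,\big(\eta_i-\eta(y)\big)^+.\tag{6}$$

It is paid only when an item is wider than all earlier items in the episode.

The *optimistic excess* is $U(y)=0$ if $r(y)=0$. Otherwise,

$$\begin{aligned}U(y,i)&=\sqrt{s(y)}\,\eta_i+e(y,i)-c(y,i)+\max_{q\in\{l_i,u_i\}}\mathsf P^i_qU(y),\\ U(y)&=\max\Big\{0,\ \max_{i\text{ plausible}}U(y,i)\Big\}.\end{aligned}\tag{7}$$

---

**Algorithm 1** PlanOASM

**Input:** $h$, the features, $\Theta$, and a switching time $t_1\ge1$. All $D_j$ start empty.

**For** $t=1,2,\dots$:

1. If $|D_0|<d^2+256\kappa d\beta_0$, the episode is *forced*. Choose the support point $i$ of $\nu$ that minimizes its number of samples in $D_0$ divided by $\nu_i$. Add this sample to every $D_j$, finish the episode arbitrarily, and skip steps 2–5.
2. If $\mathcal C_t$ is empty, play arbitrarily and skip steps 3–5. Otherwise compute (4).
3. If $t<t_1$ (an *index episode*), maximize $u_i\bar g_i(y)$ at each step.
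4. If $t\ge t_1$ (a *planning episode*), choose a plausible maximizer of $U(y,i)$ as long as $U(y)>0$. Once $U(y)=0$, *fall back*: choose items with $c(y,i)=0$ for the rest of the episode.
5. Add the sample of each chosen item $i$ to every $D_j$ with $\eta_i\ge2^{-j}$.

---

The algorithm knows neither $n$ nor $\gamma$. Among equal data sets, only the smallest index matters in (3) and (4). So at most $Kt+1$ data sets have to be stored.

### 3.3 Analysis

From here on, $O(\cdot)$ hides only absolute constants. Let $\Lambda=\log(dK\kappa/\gamma)$ and $\ell_n=\log(dK\kappa n)$.

**Theorem 1.** *Run PlanOASM with $t_1=1$. If $\gamma>0$, then for every $n$,*

$$R(n)=O\bigg(d\Lambda\Big(\frac1\gamma+K\kappa\Big)(\log n+d\Lambda)+\frac{d\Lambda\sqrt K}{\gamma}\big(\min\{\log n,K\log\kappa\}+d\Lambda\big)\bigg).\tag{8}$$

*On every instance, including those with $\gamma=0$,*

$$R(n)=O\big(d\ell_n\sqrt{Kn}+K\kappa d^2\ell_n^2\big).\tag{9}$$

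*Proof.* We outline the argument here and give it in full in Appendix A. The fallback keeps the regret of an episode below about $\sqrt{rm}+Km$, where $r$ is the number of remaining steps and $m$ measures the information collected. The record bonus makes $m$ large whenever a deviation from $\pi^g$ is harmful. So a deviation with relative gap $\delta$ costs about $(\sqrt r/\delta+K)m$.

Eventually, either every item that $\pi^g$ can choose is well estimated, or the learner is earning more than $\pi^g$. In the first case, harmful deviations have $\delta\ge1-(1-\gamma)^r$, which cancels the factor $\sqrt r$. In the second case, the surplus pays for later exploration. ∎

Solving (5) and (7) may require visiting $(2L+1)^K$ observations. Postponing the planning until this is affordable preserves the coefficient of $\log n$.

**Theorem 2.** *Run PlanOASM with $t_1=(2L+1)^K$. Given $\nu$ and $\kappa$, episode $t$ needs $\mathrm{poly}(t,L,d)$ arithmetic operations, evaluations of $h$, and convex programs over $\Theta$. The bound (8) holds with the additional term*

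$$O\Big(\frac{Kd\Lambda}{\gamma^2}\big(\min\{\log n,\,K\log(2L+1)\}+d\Lambda\big)\Big).$$

Table 1 compares the terms that grow without bound in $n$.

| Algorithm | Order of the growing term |
|---|---|
| LinOASM (Gabillon et al. 2014) | $K^2\kappa^2d^2\Delta^{-2}\log^3n$ |
| PlanOASM (Theorems 1 and 2) | $d\Lambda(\Delta^{-1}+K\kappa)\log n$ |
| Any algorithm (Theorem 3) | at least $d\Delta^{-1}\log n$ |

Table 1: Worst-case regret for a given small gap $\Delta$.

### 3.4 Assumptions

We keep the independence assumption and the regret of Gabillon et al. (2014). We prove our results for their logistic model, while their analysis also permits other links.

Their regret is signed, so an episode that outperforms $\pi^g$ counts in the learner's favor. We need this only for the cap $K\log\kappa$ in (8). With $\log n$ in place of the minimum, (8) also bounds the expected sum of the positive parts of the conditional expected regrets of the episodes. This follows directly from Lemmas 1, 4 and 5.

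## 4 Lower Bounds

**Theorem 3.** *For every learner, the following hold on instances with $\kappa\le6$ and relative gap at least $\gamma$.*

*(a) Let $d,K\ge1$, $0<\gamma\le1/(8K)$, $n\ge2$ and $\sqrt n\ge d\gamma^{-2}\log n$. Then some instance has*
$$R(n)\ge\frac{d\log n}{48\gamma}.$$

*(b) Let $d=1$, let $K$ exceed an absolute constant, and let $0<\gamma\le K^{-3}$. Then some instance has $R(n)=\Omega(\sqrt K/\gamma)$ at $n=\lfloor1/(7500\gamma^2)\rfloor$.*

The proof is in Appendix B. The instances have $\Delta=\Theta(\gamma)$. Part (a) matches the coefficient of $\log n$ for large $n$ in (8) up to $O(\Lambda)$. Part (b) matches the whole of (8) at its horizon up to $O(\Lambda^2)$.

## 5 Related Work

The closest work is Gabillon et al. (2014), whose model we use. Charging the regret to the first deviation from $\pi^g$ is due to Gabillon et al. (2013). Lin, Li, and Chen (2015) prove upper and lower bounds of order $\Delta^{-2}\log n$ in a model with a separate unknown gain for each prefix and item. Kong et al. (2021) obtain the same order for Thompson sampling with a greedy oracle. Those lower bounds concern a different model and a particular algorithm, so they do not conflict with Theorem 1. We know of no earlier bound for our problem that is linear in the inverse greedy gap.

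Agarwal et al. (2024), Hu and Ghuge (2026), and Zhuo and Nagarajan (2026) give $\tilde O(\sqrt n)$ regret for general monotone stochastic problems, with polynomial dependence on the number of items. Liu et al. (2024) obtain $\tilde O(d\sqrt{Kn})$ regret for combinatorial logistic bandits with an offline oracle, so we do not regard the rate (9) as new. Logarithmic bounds in reinforcement learning (Simchowitz and Jamieson 2019; Zhang, Zheng, and Xue 2026) depend on gaps of the optimal value function, which $\gamma$ does not control.

Several of our tools are borrowed. The likelihood confidence sets follow Lee, Yun, and Jun (2024). Local curvature is used as in Faury et al. (2020), and forced sampling plays the role of the burn-in of Liu et al. (2024). Splitting data by width goes back to Auer (2002) and He, Zhou, and Gu (2021). Lemma 5 adapts the potential argument of Abbasi-Yadkori, Pál, and Szepesvári (2011), and discarding small widths resembles the clipping of Simchowitz and Jamieson (2019). The Hellinger change of measure appears in Foster et al. (2021), and Hu and Ghuge (2026) use Hellinger bounds for adaptive probing. Our contribution is the planning rule (7), its analysis in terms of the greedy gap, and the construction in Theorem 3(b).

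## 6 Conclusions

A learner can compete with the adaptive greedy policy at a cost that is nearly linear in the inverse gap. For small gaps and bounded $\kappa$, the optimal coefficient of $\log n$ is $d/\gamma$, up to the factor $\Lambda$.

We have not determined the best horizon-free term, and our polynomial-time variant still has a horizon-free term of order $\gamma^{-2}$. The results are theoretical, and we have not evaluated the algorithm empirically.

## A Proof of Theorems 1 and 2

Call episode $t$ *good* if it is not forced and $\theta^*\in\mathcal C_t$. This is determined before the episode starts. Let $\mathbb E_t$ denote expectation given the earlier episodes, $A_t$ the chosen set, and $\rho_t$ the conditional expected regret of episode $t$. Define

$$Z_t=\min\Big\{1,\sum_{i\in A_t}\eta_i^2\Big\},\qquad X_t^j=\min\Big\{1,\sum_{i\in A_t:\,\eta_i\ge2^{-j}}\eta_i^2\Big\},\qquad \Sigma_j(N)=\sum_{\text{good }t\le N}X^j_t.$$

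Note that $Z_t\le X_t^j+K4^{-j}$. Let $I^g=\{\pi^g(y):y\in\mathcal Y\}$, and put

$$\Gamma_0=1800(1/\gamma+K),\qquad\Gamma_1=1800(\sqrt K/\gamma+K).$$

We add a subscript $t$ to $\eta_i$ and $\beta_j$ when needed. The lemmas follow the main argument.

*Proof of Theorem 1.* By Lemma 1, the expected number of episodes up to $n$ that are not good is $O(\kappa d(\log n+d\log(\kappa d)))$. Each costs at most $K$, which fits within both (8) and (9). It remains to treat good episodes.

**Step 1: the gap-free bound.** By Lemma 3, a good planning episode satisfies

$$\rho_t+\kappa^{-K}\max_{i\in I^g}\eta_{t,i}\le15\sqrt{K\,\mathbb E_tZ_t}+68K\,\mathbb E_tZ_t.\tag{10}$$

Lemma 5 with $j=\lceil\log_2(2KN)\rceil$ gives $\mathbb E\sum_{\text{good }t\le N}Z_t=O(d^2\ell_N^2)$. By Cauchy–Schwarz, the expected sum of the right side of (10) over good $t\le N$ is

$$O\big(d\ell_N\sqrt{KN}+Kd^2\ell_N^2\big).\tag{11}$$

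This proves (9).

**Step 2: blocks.** Fix $j=\lceil\log_2(120K\sqrt\kappa/\gamma)\rceil$ and $\epsilon=2^{-j}$. Call a good episode *unresolved* if $\eta_{t,i}\ge\epsilon$ for some $i\in I^g$. This is also determined before the episode starts.

Block $v\ge0$ consists of the episodes $t\le n$ with $2^v\le t<2^{v+1}$. Let $R_v$ and $S_v$ be the expected sums of $\rho_t$ and $X^j_t$ over its good episodes. Let $\mathcal U_v$ be the event that it contains an unresolved episode. We write $R_v^\pm=\max\{\pm R_v,0\}$. The symbol $\Pi_v$ denotes a quantity of the form $(vdK\kappa/\gamma)^{O(1)}$, which may change between occurrences.

Lemma 4 gives $R_v\le\Gamma_1S_v$. Together with the deterministic bound of Lemma 5, it also gives, for $v\ge1$,

$$R_v\le\Gamma_0S_v+\Gamma_1\mathbb E\big[\Sigma_j(2^{v+1})\mathbb 1\{\mathcal U_v\}\big]\le\Gamma_0S_v+\Pi_v\,\mathbb P(\mathcal U_v).\tag{12}$$

**Step 3: unresolved blocks are paid for in advance.** Let $t'<t$ be good episodes. For every level $j'$, we have $\beta_{t',j'}\ge2$ and

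$$\beta_{t,j'}-\beta_{t',j'}\le2\log t+d\log(1+Kt).$$

The data sets only grow, so (15) below gives $\eta_{t,i}^2=O(d\log(Kt))\,\eta_{t',i}^2$. Hence, on $\mathcal U_v$, every good episode $t'$ in block $v-1$ has $\max_{i\in I^g}\eta_{t',i}\ge1/\Pi_v$.

If block $v$ is nonempty, then block $v-1$ has $2^{v-1}$ episodes. In expectation, at most $\Pi_v$ of them are not good. Summing (10) over its good episodes and using (11),

$$R_{v-1}+\frac{2^{v-1}\mathbb P(\mathcal U_v)-\Pi_v}{\kappa^K\Pi_v}\le\Pi_v2^{v/2}.$$

Therefore $\mathbb P(\mathcal U_v)\le\kappa^K\Pi_v2^{-v}(2^{v/2}+R_{v-1}^-)$. Substitute this into (12). There is an integer $v_0=O(K\log\kappa+\Lambda)$, with $v_0\ge1$, such that the resulting factor $\kappa^K\Pi_v$ is at most $2^{v/4}$ for all $v\ge v_0$. For these blocks,

$$R_v^+\le\Gamma_0S_v+2^{-v/4}+R_{v-1}^-.$$

Now sum $R_v=R_v^+-R_v^-$ over all blocks. Each term $R_{v-1}^-$ is cancelled, so

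$$\sum_vR_v\le\sum_{v<v_0}R_v^++\Gamma_0\,\mathbb E\Sigma_j(n)+O(1).\tag{13}$$

The first sum on the right is at most $\Gamma_1\mathbb E\Sigma_j(\min\{n,2^{v_0}\})$. Since $j=O(\Lambda)$, Lemma 5 yields (8). ∎

*Proof of Theorem 2.* In a planning episode there are at most $(2L+1)^K\le t$ observations, which gives the running time.

For the regret, replace $v_0$ by $\max\{v_0,\lceil\log_2t_1\rceil+1\}$. Steps 2 and 3 apply unchanged to $v\ge v_0$, so (13) holds. By Lemma 4, every good episode has $\rho_t\le O(K\gamma^{-2})\,\mathbb E_tX^j_t$. Use this bound for $t<4t_1$, and the bound $\Gamma_1\mathbb E_tX_t^j$ for the other $t<2^{v_0}$. The extra contribution is $O(K\gamma^{-2})\,\mathbb E\Sigma_j(\min\{n,4t_1\})$, which Lemma 5 bounds as claimed. ∎

**Lemma 1.** *There are $O(\kappa d(\log n+d\log(\kappa d)))$ forced episodes up to $n$, and $\mathbb P(\theta^*\notin\mathcal C_t)\le t^{-2}$. In a good episode,*

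$$l_i\le p_i\le u_i,\qquad\frac{u_i-l_i}{\sqrt{l_i(1-u_i)}}\le\eta_i<1.\tag{14}$$

*Moreover, let $z_i=\sqrt{p_i(1-p_i)}\,x_i$ and $H_j^*=\sum_{D_j}z_iz_i^\top$, where the sum is over samples. In a good episode, $H_0^*\succeq\beta_0M$ and*

$$36\min_j\beta_j\|z_i\|^2_{(H_j^*)^{-1}}\le\eta_i^2\le576\min_j\beta_j\|z_i\|^2_{(H_j^*)^{-1}}.\tag{15}$$

*Proof.* Let $N_i$ count the forced samples of a support point $i$. The selection rule ensures $(N_i-1)/\nu_i\le\min_{i'}N_{i'}/\nu_{i'}$. So this minimum is at least $\sum_iN_i-d^2$.

Suppose inductively that $D_0$ contains only forced samples. Then, in an episode that is not forced,

$$\nabla^2\mathcal L_0(\theta)\succeq256\beta_0M\quad\text{for all }\theta\in\Theta.\tag{16}$$

Hence $\omega_i\le1/4$ and $\eta_i\le3/8$. So step 5 adds nothing to $D_0$, which completes the induction. We also have $|D_0|\le1+d^2+256\kappa d\beta_0$ at all times. Solving for $|D_0|$ gives the count of forced episodes.

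Whether a sample enters $D_j$ is decided before its state is seen. So $\exp(\mathcal L_j(\theta^*)-\mathcal L_j(\theta))$ has mean one for every $\theta$. The same holds for its average $E_j$ over the uniform distribution on $\Theta$, taken in the affine hull of $\Theta$.

Let $\bar\theta$ minimize $\mathcal L_j$ on $\Theta$, and let $\alpha=1/(\kappa(1+|D_j|))$. The set $(1-\alpha)\bar\theta+\alpha\Theta$ has mass at least $\alpha^d$. Each loss is 1-Lipschitz in $x_i^\top\theta$, and $|x_i^\top\theta|\le\log\kappa$ on $\Theta$. So on this set, $\mathcal L_j$ exceeds its minimum by at most $2\alpha|D_j|\log\kappa\le1$.

If $\theta^*$ violates constraint $j$ in (3), it follows that $E_j\ge e^{j+1}t^2$. Markov's inequality and a union bound over $j$ give $\mathbb P(\theta^*\notin\mathcal C_t)\le t^{-2}$.

Now take a good episode and $\theta,\theta'\in\mathcal C_t$. If $\nabla^2\mathcal L_j\succeq H$ on the segment between them, then

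$$\tfrac14\|\theta-\theta'\|_H^2\le\mathcal L_j(\theta)+\mathcal L_j(\theta')-2\mathcal L_j\big(\tfrac{\theta+\theta'}2\big)\le2\beta_j.\tag{17}$$

With (16), this gives $|x_i^\top(\theta-\theta')|\le1/\sqrt{32}$. Since $|\ddot\mu|\le\dot\mu$, each $\dot\mu(x_i^\top\theta)$ varies by a factor of at most 2 on the convex set $\mathcal C_t$. This proves (15).

It also allows $H=H_j/2$ in (17). Then $\|\theta^*-\hat\theta\|_{H_j}\le4\sqrt{\beta_j}$, and so $l_i\le p_i\le u_i$. Finally, since $\omega_i\le1/4$,

$$\frac{u_i-l_i}{\sqrt{l_i(1-u_i)}}=\sqrt{l_i(1-u_i)}\,(e^{2\omega_i}-1)\le3\omega_i\sqrt{\dot\mu(x_i^\top\hat\theta)}=\eta_i.\qquad∎$$

**Lemma 2.** *For any $l\in[0,1]^L$, we have $0\le c(y,i)\le1$ and*

$$\mathsf P^i_{p_i}W(y)=W(y)-c(y,i)+(p_i-l_i)\,\xi(y,i)\quad\text{with}\quad0\le\xi(y,i)\le\bar g_i(y).\tag{18}$$

*Proof.* The identity holds with $\xi(y,i)=W(y^{i+})-W(y^{i-})$. The same continuation policies are available at $y^{i+}$ and $y^{i-}$. For any such policy and any later states, activating $i$ raises the return by an amount in $[0,\bar g_i(y)]$. This bounds $\xi$.

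Clearly $c\ge0$. For the upper bound, choose $i$ and then imitate the first $r(y)-1$ steps of an optimal policy from $y$. If that policy asks for $i$, reuse the observed state and spend the saved step at the end. By monotonicity, at most the gain of the last step is lost, and that gain is at most 1. ∎

For the next two lemmas, fix a good episode. Let $V^g(y)$ be the expected final return when $\pi^g$ is followed from $y$. Let $\Psi(y)\ge0$ be the expected sum of the record bonuses (6) along that continuation.

If the learner reaches $y$, let $V(y)$ be its own expected final return. Put $\rho(y)=V^g(y)-V(y)$ and $m(y)=\mathbb E_t[Z_t\mid y]$. Recall that $Z_t$ includes the items already in $\mathrm{dom}(y)$.

**Lemma 3.** *Suppose that a good planning episode reaches $y$, with $r(y)\ge1$, without having fallen back earlier. Then*

$$\rho(y)+\Psi(y)\le15\sqrt{r(y)s(y)m(y)}+68Km(y).\tag{19}$$

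*If $U(y)=0$, then $\rho(y)\le0$. Moreover, (10) holds.*

*Proof.* We first show, by induction on $r(y)$, that every observation satisfies

$$V^g(y)+\Psi(y)\le W(y)+U(y).\tag{20}$$

This is an equality when $r(y)=0$. Otherwise let $a=\pi^g(y)$, which is plausible by (14). By (14) and $\bar g_a(y)\le1$,

$$(p_a-l_a)\bar g_a(y)\le\eta_a\sqrt{l_a}\,\bar g_a(y)\le\eta_a\sqrt{s(y)}.$$

The induction hypothesis and (18) then give

$$V^g(y)+\Psi(y)\le e(y,a)+\mathsf P^a_{p_a}(W+U)(y)\le W(y)+U(y,a),$$

which proves (20).

Write $r,s,m$ for the values at $y$. Consider the learner's steps from $y$ until it falls back or the episode ends. Let $B$ be the sum of the bonuses $\sqrt{s(y')}\,\eta_i+e(y',i)$ over these steps, and $C\in[0,K]$ the sum of the costs $c(y',i)$.

Let $P$ be the true law of the rest of the episode. Let $Q$ be the law that uses the maximizing $q$ in (7) before the fallback and $p$ afterwards. Unrolling (7) and (18) gives

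$$U(y)=\mathbb E_Q[B-C]\ge0,\qquad V(y)\ge W(y)-\mathbb E_PC.$$

Together with (20),

$$\rho(y)+\Psi(y)\le\mathbb E_Q[B-C]+\mathbb E_PC.\tag{21}$$

If $U(y)=0$, then $B=C=0$ and so $\rho(y)\le0$.

Next we compare $P$ and $Q$. Let $\mathsf H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, summed over trajectories. It is symmetric and at most $\mathrm{KL}(P\|Q)$. The pointwise bound $Q\le2P+2(\sqrt P-\sqrt Q)^2$ shows that, for any two laws and any $Y\in[0,1]$,

$$\mathbb E_QY\le2\,\mathbb E_PY+2\,\mathsf H^2(P,Q).\tag{22}$$

Let $Q'$ follow $Q$ while the sum of $\eta_i^2$ over the items chosen in the episode, including the current one, is at most 1. Afterwards let it follow $P$. By (14), a step that chooses $i$ and follows $Q$ has KL divergence at most $(p_i-q)^2/(q(1-q))\le\eta_i^2$. The chain rule gives $\mathsf H^2(P,Q')\le m$.

Let $\mathcal E$ be the event $\sum_{i\in A_t}\eta_i^2>1$. Then $P(\mathcal E)\le m$. The laws $Q$ and $Q'$ agree outside $\mathcal E$, so $Q(\mathcal E)=Q'(\mathcal E)\le4m$ by (22). Therefore

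$$\mathsf H^2(P,Q)\le\mathsf H^2(P,Q')+P(\mathcal E)+Q(\mathcal E)\le6m.$$

Using (22) in both directions, we get $\mathbb E_QZ_t\le14m$ and $\mathbb E_PC\le2\mathbb E_QC+12Km$.

The functions $r$ and $s$ do not increase along a trajectory, and the increments in (6) telescope. So $B\le\sqrt s\sum\eta_i+\sqrt{rs}\max\eta_i$, where the sum and the maximum are over at most $r$ items. This is at most $2\sqrt{rsZ_t}$ outside $\mathcal E$ and at most $2K$ on $\mathcal E$. By Jensen's inequality,

$$\mathbb E_QB\le2\sqrt{14rsm}+28Km.$$

Since $\mathbb E_QC\le\mathbb E_QB$, the right side of (21) is at most $2\mathbb E_QB+12Km$. This proves (19).

From the empty observation, the record bonuses of a trajectory sum to at least $\kappa^{-1/2}$ times its largest width. The greedy policy chooses each item of $I^g$ with probability at least $\kappa^{-(K-1)}$. So $\Psi\ge\kappa^{-K}\max_{i\in I^g}\eta_i$ at the empty observation, and (10) follows from $s\le1$. ∎

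**Lemma 4.** *Let $\epsilon=2^{-j}\le\gamma/(120K\sqrt\kappa)$.*

*(i) A good planning episode has $\rho_t\le\Gamma_1\mathbb E_tX^j_t$.*

*(ii) If in addition $\eta_i<\epsilon$ for all $i\in I^g$, then $\rho_t\le\Gamma_0\mathbb E_tX^j_t$.*

*(iii) A good index episode has $\rho_t\le K\gamma^{-2}\mathbb E_tX^j_t$.*

*Proof.* Stop at the first observation $y$ at which the learner falls back, deviates from $\pi^g$, or finishes. Then $\rho_t=\mathbb E_t\rho(y)$. It suffices to bound $\rho(y)$ by the stated multiple of $\mathbb E_t[X^j_t\mid y]$ when $\rho(y)>0$.

In that case the episode is not finished, and by Lemma 3 the learner does not fall back at $y$. So $y\in\mathcal Y$, and the learner chooses some $b\ne a=\pi^g(y)$. We drop the argument $y$ from $g,\bar g,r,s,m$. We have $g_a>0$, since otherwise all later gains vanish. Put $\delta=1-g_b/g_a\in[\gamma,1]$.

(i) Item $b$ is plausible, so

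$$\frac{l_a}{u_a}\cdot\frac{l_b}{u_b}\le\frac{l_a\bar g_a}{g_a}\cdot\frac{g_b}{u_b\bar g_b}\le1-\delta.$$

Hence some $i\in\{a,b\}$ has $u_i-l_i\ge\delta u_i/2$. Both items are plausible and have $u_i\ge p_i\ge1/\kappa$, so $u_i\ge s$. By (14),

$$\max\{\eta_a,\eta_b\}\ge\delta\sqrt s/2.\tag{23}$$

Let $F$ be the right side of (19). We claim that $F\ge\delta s\sqrt r/4$. If $\max\{\eta_b,\eta(y)\}\ge\delta\sqrt s/4$, then $m\ge\delta^2s/16$ and the claim follows. Otherwise (23) gives $\eta_a-\eta(y)\ge\delta\sqrt s/4$, and so

$$F\ge\Psi(y)\ge e(y,a)\ge\delta s\sqrt r/4.$$

By the AM–GM inequality and the claim,

$$15\sqrt{rsm}\le\frac{\delta s\sqrt r}8+\frac{450\sqrt r\,m}\delta\le\frac F2+\frac{450\sqrt r\,m}\delta.$$

Thus $F\le900(\sqrt r/\delta+K)m$. Using the claim once more,

$$m\ge\frac{\delta^2s}{3600(1+K)}\ge\frac{\gamma^2}{7200K\kappa}\ge2K\epsilon^2.$$

Since $Z_t\le X_t^j+K\epsilon^2$, this implies $m\le2\mathbb E_t[X_t^j\mid y]$. Therefore

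$$\rho(y)\le1800\big(\sqrt r/\delta+K\big)\,\mathbb E_t[X_t^j\mid y],\tag{24}$$

which proves (i).

(ii) Since $\epsilon<\delta\sqrt s/2$ and $a\in I^g$, (23) forces $b\notin I^g$. Follow $\pi^g$ from $y$ along the branch where every chosen item is inactive. The gains do not change on this branch. The $r$ items chosen on it belong to $I^g$, so none of them is $b$.

Applying (2) at each of these $r$ steps gives $g_b\le(1-\gamma)^rg_a$. Hence $\delta\ge r\gamma/(1+r\gamma)$ and $\sqrt r/\delta\le1/\gamma+K$. The calculation in (i) gives the slightly sharper bound $F\le(900\sqrt r/\delta+136K)m$, and so it remains to check that $900\sqrt r/\delta+136K\le900(1/\gamma+K)$.

For $r=1$ this follows from $\delta\ge\gamma$. For $r\ge2$, we have $\sqrt r/\delta\le1/\gamma+\sqrt r\le1/\gamma+K/\sqrt2$, and $900/\sqrt2+136<900$. With $m\le2\mathbb E_t[X_t^j\mid y]$, this proves (ii).

(iii) Here $u_b\bar g_b\ge u_a\bar g_a\ge g_a$. So $l_b/u_b\le g_b/g_a\le1-\gamma$ and $u_b\ge\max\{g_a,1/\kappa\}$. By (14), $\eta_b\ge\gamma\sqrt{u_b}\ge\epsilon$, and hence $X_t^j\ge\gamma^2g_a$. Submodularity gives $\rho(y)\le Kg_a$. ∎

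**Lemma 5.** *Let $j\ge1$ and $\Lambda_j=j+\log(dK\kappa)$. For every $N$,*

$$\mathbb E\Sigma_j(N)=O\big(d\Lambda_j(\log N+d\Lambda_j)\big).$$

*Also, $\Sigma_j(N)=O\big(d^2(\Lambda_j+\log N)^2\big)$ on every sample path.*

*Proof.* Change coordinates so that $M=I_d$. Then $\|z_i\|_2\le1$. From (3), $\beta_{t,j}\le\lambda\beta_{t,0}$ with $\lambda=1+j+d+d\log(2K)$. Put $b_t=\beta_{t,j}/\lambda$, which is nondecreasing in $t$.

Let $G_t$ be the sum of $z_iz_i^\top$ over the samples added to $D_j$ in good episodes before $t$. In a good episode, $H_j^*\succeq b_tI_d+G_t$ by Lemma 1. Let $a_t$ be the sum of $\|z_i\|^2_{(b_tI_d+G_t)^{-1}}$ over the samples that the episode adds to $D_j$. Define

$$\Phi(b,G)=b\log\det(I_d+G/b).$$

By (15), and because $\det(I_d+Y)\ge1+\operatorname{tr}Y$ for $Y\succeq0$,

$$X_t^j\le576\lambda b_t\min\{1,a_t\}\le1152\lambda b_t\log(1+a_t)\le1152\lambda\big[\Phi(b_t,G_{t+1})-\Phi(b_t,G_t)\big].$$

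The function $\Phi$ is nondecreasing in $b$. So the sum over $t\le N$ is at most $1152\lambda\,\Phi(b_N,G_{N+1})$.

Write $\Sigma=\Sigma_j(N)$ and $\beta=\beta_{N,j}$. A good episode that adds samples to $D_j$ adds at most $K$ of them and has $X_t^j\ge4^{-j}$. So good episodes add at most $K4^j\Sigma$ samples in total, and

$$\Sigma/\beta\le1152\,d\log\big(1+\lambda K4^j\,\Sigma/\beta\big).$$

It follows that $\Sigma=O(d\Lambda_j\beta)$. The deterministic bound now follows from $|D_j|\le KN$.

Let $J$ count the episodes $t\le N$ with $\theta^*\notin\mathcal C_t$. Then $\mathbb EJ\le2$ by Lemma 1. Also,

$$1+|D_j|\le2+d^2+256\kappa d\beta+KJ+K4^j\Sigma\le e^{O(\Lambda_j)}\beta(1+J).$$

Substitute this into (3), and use $d\log\beta\le\beta/2+d\log(2d)$. This gives $\beta=O(\log N+d\Lambda_j+dJ)$. Taking expectations finishes the proof. ∎

## B Proof of Theorem 3

Take $\Theta=[-1,1]^d$. All features below satisfy $|x_i^\top\theta|\le1$ on $\Theta$, so $\kappa\le6$. We use the chain rule for KL divergence, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the Bretagnolle–Huber inequality $P(\mathcal E)+Q(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Lattimore and Szepesvári 2020, Chapters 14–15).

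*Proof of (a).* We embed the standard multi-armed bandit argument in the last step. Let $h$ be additive, with these items:

- $K-1$ items with feature $0$ and weights $(1-\gamma)^{k-1}\ge7/8$, for $k=1,\dots,K-1$;
- one reference item with feature $0$ and weight $1/2$;
- $d$ test items with weight $1/2$, whose features are the standard basis vectors.

In instance $0$, every test item has probability $(1-\gamma)/2$. In instance $i\in\{1,\dots,d\}$, the probability of test item $i$ is raised to $1/(2(1-\gamma))$. All these instances have relative gap $\gamma$, and $\pi^g$ is optimal in each.

Let $R_i$ be the regret in instance $i$, let $R=\max_iR_i$, and let $N_i$ count the choices of test item $i$. In instance $0$, each choice of a test item costs at least $\gamma/4$. So some $i$ has $\mathbb E_0N_i\le4R/(\gamma d)$. In instance $i$, each episode that omits item $i$ costs at least $\gamma/4$.

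One sample of item $i$ contributes at most $6\gamma^2$ to the KL divergence between the two instances. Applying the Bretagnolle–Huber inequality to $\{N_i\ge n/2\}$,

$$2R\ge R_0+R_i\ge\frac{\gamma n}{16}\exp(-24\gamma R/d).$$

If $R<d\log n/(48\gamma)$, this gives $R\ge\gamma\sqrt n/32\ge d\log n/(32\gamma)$, which is a contradiction. ∎

*Proof of (b).* The items are pairs $(\sigma,k)$, with group $\sigma\in\{-1,1\}$ and index $k\in\{1,\dots,K\}$. Their features are $x_{\sigma,1}=\sigma$ and $x_{\sigma,k}=\sigma/\sqrt K$ for $k\ge2$. Let

$$w_{\sigma,k}=1-12k\gamma+3\gamma\sigma(-1)^k\mathbb 1\{k\ge2\},\qquad h(S)=\sum_{i\in S}w_i-\frac{|S_+||S_-|}{2K},$$

where $S_\pm$ are the parts of $S$ in the two groups. For large $K$, the function $h$ is monotone and submodular. The two instances are $\theta^*=\pm2\gamma$. Let $V_\theta(\pi)$ be the value of $\pi$ under $\theta$, and let $V_0^*=\max_\pi V_0(\pi)$.

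**The greedy policy.** We have $2p_iw_i=w_i\pm\gamma x_i+O(K\gamma^2)$. For large $K$, these numbers are at most 1 and are pairwise more than $\gamma$ apart. Until it finds an active item, $\pi^g$ takes both items of index $k$ before those of index $k+1$. It starts with the *favored* group $\sigma=\operatorname{sign}\theta^*$.

After the first active item, it stays in that item's group, because the penalty $1/(2K)$ is much larger than $K\gamma$. So the relative gap is at least $\gamma$.

**This policy is nearly optimal at $\theta=0$.** At $\theta=0$ all states are fair coins. The penalty depends only on the counts of active items, and the weights decrease with $k$. So some optimal policy takes the items of each group in increasing order of index. For such policies, deleting the alternating term from the weights changes the value by $O(\gamma)$. We delete it and show that $\pi^g$ is then optimal among them.

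After the first active item, staying in its group attains the sum of the largest current gains. By submodularity, no continuation does better.

Suppose that the first active item appears at step $m$, after $j_m$ other items of its group. The expected return is then a constant depending on $m$, minus $12\gamma j_m(1+(K-m)/2)$. The coefficients $2^{-m}(1+(K-m)/2)$ are positive and decrease in $m$.

If $a$ of the first $m$ items are in one group, then $j_1+\dots+j_m=\binom a2+\binom{m-a}2$. The balanced order of $\pi^g$ minimizes all these partial sums. Summation by parts shows that it is optimal. With the original weights, therefore, $V_0(\pi^g)\ge V_0^*-O(\gamma)$.

**Its advantage under $\theta^*$.** The policy $\pi^g$ tries the favored group at step 1 and, absent an earlier success, at step 3 or 4. So it commits to that group within four steps with probability at least $9/16-O(\gamma)$. For large $K$, it chooses at least $K/10$ more favored than unfavored items in expectation.

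It never pays a penalty, so

$$V_{\theta^*}(\pi^g)-V_0(\pi^g)=\mathbb E_{\theta^*}\sum_{i\text{ chosen}}\big(p_i-\tfrac12\big)w_i+\tfrac12\big(\mathbb E_{\theta^*}-\mathbb E_0\big)\sum_{i\text{ chosen}}w_i.$$

For $k\ge2$, we have $|p_i-\frac12|=\gamma/(2\sqrt K)+O(\gamma^3)$. So the first term is at least $\sqrt K\gamma/20-O(\gamma)$. In the second term, the sum varies by $O(K^2\gamma)$, and the two laws are within $O(\sqrt K\gamma)$ in total variation. Thus

$$V_{\theta^*}(\pi^g)\ge V_0^*+\sqrt K\gamma/20-O(\gamma).\tag{25}$$

**No policy has this advantage in both instances.** Fix any policy $\pi$. Its return lies in $[0,K]$ and depends on $2K$ independent states, so $|\partial_\theta^2V_\theta(\pi)|=O(K^3)$. Hence

$$V_{2\gamma}(\pi)+V_{-2\gamma}(\pi)\le2V_0^*+O(\gamma).$$

Unrolling (18) with $l\equiv1/2$ also gives

$$V_{\pm2\gamma}(\pi)\le V_0^*+\mathbb E\sum_{i\text{ chosen}}|p_i-\tfrac12|\le V_0^*+\sqrt K\gamma.$$

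Let $\rho_\pm(\pi)$ be the regret of one episode of $\pi$ in the two instances. By (25), for large $K$, the two numbers $\rho_\pm(\pi)+\sqrt K\gamma$ are nonnegative and sum to at least $\frac{25}{12}\sqrt K\gamma$.

One episode contributes at most $2\gamma^2\sum_{i\text{ chosen}}x_i^2\le6\gamma^2$ to the KL divergence between the instances. For $t\le n$, the two laws of $\pi^t$ are therefore within $1/50$ in total variation. It follows that

$$\mathbb E_+\rho_+(\pi^t)+\mathbb E_-\rho_-(\pi^t)\ge\Big(\frac{49}{50}\cdot\frac{25}{12}-2\Big)\sqrt K\gamma=\frac{\sqrt K\gamma}{24}.$$

Summing over $t$, one of the two instances has $R(n)\ge n\sqrt K\gamma/48=\Omega(\sqrt K/\gamma)$. ∎
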